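\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Learning Optimally Diverse Rankings:\\ A Correction and a Short Regret Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A search engine that cannot tell what a user means by a query should display items from
several topics. Magureanu, Proutiere, Isaksson and Zhang proposed the LDR algorithm to
learn the best such list of $L$ items out of $N$ from clicks. Their main theorem is an
explicit $O((N-L)\log T)$ bound on its regret after $T$ queries. We show that this theorem
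is false for the algorithm as published: for every $L\ge2$, there is an instance on which
LDR has linear regret. We then correct the algorithm, by keeping apart samples that have
different means and by adding one round to each window. For the corrected algorithm we
prove both inequalities of the theorem, with the same leading constants and a smaller
additive term. The proof consists of one counting lemma and one induction over the slots
of the list. It relies only on the Chernoff and Pinsker inequalities.
\end{abstract}

\section{Introduction}

Users who type the same query are often looking for different things. An engine with
room for only a few results has to divide that room among the possible meanings of the
query, and choose good items for each meaning. When the popularity of the meanings and the
quality of the items are unknown, both decisions must be learned from clicks.

Magureanu, Proutiere, Isaksson and Zhang \cite{MPIZ} formulated this task as a bandit
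problem. Items are partitioned into known topics. Each user is interested in one hidden
topic, and clicks on the first item of that topic that she finds relevant. Their algorithm,
LDR (Learning Diverse Rankings), maintains a \emph{leader} list and tests other items in
its first and last slots. Their main result \cite[Theorem~3.1]{MPIZ} bounds the expected
number of displays of each suboptimal item by two logarithmic terms, one for each kind of
test, and gives a regret of order $(N-L)\log T$.

In this paper we give a short proof of these bounds. The proof cannot apply to LDR
exactly as published, because \emph{for that algorithm the theorem is false}. LDR may award
a slot to a topic on the strength of one item's estimate, and then fill the slot with
another item. The estimate that won the slot may never be updated, and the mistake then
lasts forever. We therefore prove the bounds for a corrected algorithm, LDR$^+$, which
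retains the two-stage choice of the leader, both kinds of exploration, and the confidence
level of LDR.

The correction also removes most of the analysis. In LDR$^+$ each estimate is an average of
i.i.d.\ samples, so an estimate that has a fair chance of being sampled is seldom wrong.
When all such estimates are accurate and no confidence bound is too low, a deterministic
argument shows that the leader is optimal.

\medskip\noindent
{\bf Paper organization and contributions.} After reviewing related work, we recall the
model in Section~\ref{sec:model} and identify the optimal list. Section~\ref{sec:algo}
describes both algorithms and states the regret bound for LDR$^+$
(Theorem~\ref{th:main}), also in the exact form claimed in \cite{MPIZ}
(Corollary~\ref{cor:form}). Section~\ref{sec:low} shows that the regret of the original LDR
can be linear. The appendices contain the full proofs of the upper bounds. We neither use
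nor revisit the information-theoretic lower bound of \cite{MPIZ}.

\subsection{Related Work}

We discuss work on the problem first, then the techniques that we borrow, and finally what
is new here.

\medskip\noindent
{\bf Bandits for Diverse Rankings.} Radlinski, Kleinberg and Joachims \cite{RKJ} learn
diverse lists by running a bandit algorithm in each slot, and compete with an
approximation of the best list. Cascading bandits \cite{CMPL,KSWA} admit logarithmic regret
against the best list, but have no hidden topic. Later cascade models with diversity
\cite{HSG,LFR} assume known topic-coverage features. The closest work is \cite{MPIZ}, from
which we take the model, the double exploration and the form of the bounds. We know of no
other analysis of LDR and of no earlier correction.

\medskip\noindent
{\bf Leader-Based and Greedy Algorithms.} The plan of showing that the leader is rarely
wrong, and then counting explorations around the right leader, is that of
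\cite{CP,CMPL,MPIZ,GGF}. Estimating the marginal reward of an item separately for each
prefix is an idea found in the online greedy algorithms of Lin, Li and Chen \cite{LLC}.

\medskip\noindent
{\bf Concentration Arguments.} The indexes are those of KL-UCB \cite{GC}. The first half of
our Lemma~\ref{lem:few} is an elementary counterpart of \cite[Lemma~5]{CMPL}. Its second
half follows the analysis of KL-UCB in \cite[Chapter~10]{LS}, where the index is allowed to
fall slightly below the mean. We prove both halves here.

\medskip\noindent
{\bf Novelty of the Analysis.} Our contributions are the counterexample, the correction,
and the induction of Lemma~\ref{lem:leader}. The argument in \cite{MPIZ} tracks the bias of
estimates that mix several distributions. It uses more than a dozen sets of rounds, a
deviation lemma for stopping times and a self-normalized inequality. Ours has no bias to
track, uses one exceptional set of windows, and needs neither tool.

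\section{Preliminaries}\label{sec:model}

\subsection{Model}

There are $N>L$ items and $M$ topics. Item $k$ has a known topic $h(k)$ and an unknown
click-through rate (CTR) $\theta_k\in[0,1]$. In each round $n=0,1,\dots$ the learner displays
a list $u(n)$ of $L$ distinct items. The user draws a topic from an unknown distribution
$\phi$, independently of the past. She finds each item $k$ of that topic relevant
independently with probability $\theta_k$, and no other item relevant. She clicks on the first
relevant item of the list, if there is one, and the learner observes only this click.

Let $p_k=\phi_{h(k)}\theta_k$. If $A$ is the set of items displayed above $k$, then $k$ is
clicked with probability
\[
\nu(k|A)=p_k\prod_{j\in A:\,h(j)=h(k)}(1-\theta_j),
\]
which we call its \emph{success rate}. The probability $\mu(u)$ that a list $u$ receives a
click depends only on its set of items:
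\[
\mu(u)=\sum_{m=1}^M\phi_m\Big(1-\prod_{j\in u:\,h(j)=m}(1-\theta_j)\Big),
\qquad \mu(A\cup\{k\})=\mu(A)+\nu(k|A)\quad(k\notin A).
\]
We write $u_{<l}$ for the set $\{u_1,\dots,u_{l-1}\}$. As in \cite{MPIZ}, the optimal list
$u^\star$ is assumed to be unique. We need this only for its set of items, which we label
$\{1,\dots,L\}$. The regret is $R(T)=\sum_{n=1}^T\EE[\mu(u^\star)-\mu(u(n))]$, and $D_k(T)$ is
the number of rounds $n\le T$ in which $k$ is displayed.

Finally, $I(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$ is the Bernoulli Kullback--Leibler
divergence, and $f(n)=\log n+4\log\log n$, with $f(0)=0$.

\subsection{Computing the Optimal List}\label{sec:greedy}

Call $k\notin A$ \emph{best after} $A$ if it maximizes $\nu(\cdot|A)$ among the items outside
$A$. A list $v$ is \emph{greedy} if $v_l$ is best after $v_{<l}$ for every $l$. The optimality
of greedy lists is shown in \cite{MPIZ}. We reprove it by classical marginal analysis
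\cite{Fox}.

\begin{proposition}\label{prop:greedy}
Every greedy list $v$ is optimal. The rates $g_l=\nu(v_l|v_{<l})$ do not depend on the choice
of $v$, and $g_1\ge\dots\ge g_L$.
\end{proposition}

\begin{proof}
Sort each topic by non-increasing CTR. Define the \emph{gain} of an item as its success rate
when it follows all earlier items of its topic. Gains are non-increasing along each topic,
and any $r$ items of a topic contribute to $\mu$ at most the sum of its first $r$ gains. Hence
no list earns more than the sum of the $L$ largest gains. While some success rate is
positive, a greedy list takes an unused item of largest CTR within its topic, and so
collects the largest remaining gain. After that, all remaining gains are zero. Thus a
greedy list collects the $L$ largest gains in order.
\end{proof}

In particular, for greedy $v$, an item that is best after $v_{<l}$ belongs to some greedy list,
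and hence to $\{1,\dots,L\}$. For $k>L$, define
\[
\beta=g_L,\qquad \alpha_k=\min_{v\text{ greedy}}\nu(k|v_{<L}),\qquad
q_k=\min\{p_j: j\le L,\ h(j)=h(k)\}.
\]
If the topic of $k$ has no optimal item, all terms and conditions involving $q_k$ are omitted.

These are the quantities in \cite[Theorem~3.1]{MPIZ}. There $y^k$ and $w^k$ are obtained from
the greedily ordered $u^\star$ by deleting its last item and inserting $k$ last or first,
respectively, and $L_k$ is the last slot of $u^\star$ with topic $h(k)$. In the notation of that
paper,
\[
\beta=\nu(L|u^\star),\quad \alpha_k=\nu(L|y^k),\quad q_k=\phi_{h(k)}\theta_{L_kh(k)},\quad
\beta-\alpha_k=\mu(u^\star)-\mu(y^k)=\mu(u^\star)-\mu(w^k).
\]
The minimum in $\alpha_k$ serves only to specify $y^k$ when ties leave the last item of $u^\star$
undetermined.

Let $\Delta$ be the smallest positive value of $g_l-\nu(j|v_{<l})$, over greedy lists $v$, slots
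$l$ and items $j\notin v_{<l}$. Suppose that $y,j\notin v_{<l}$ have the same topic. Then
$\nu(y|v_{<l})-\nu(j|v_{<l})$ equals $p_y-p_j$ times a factor in $[0,1]$, so
\begin{equation}\label{eq:gap}
\text{if $y$ is best after $v_{<l}$ and $j$ is not, then }\ p_j\le p_y-\Delta .
\end{equation}
An item $k>L$ is never best, so $\alpha_k\le\beta-\Delta$ and $p_k\le q_k-\Delta$.

\section{The \texorpdfstring{LDR$^+$}{LDR+} Algorithm and its Regret}\label{sec:algo}

We first recall LDR and explain what we change. We then give the corrected algorithm in
full and state its regret bound.

\subsection{Double Exploration in LDR}\label{sec:ldr}

LDR keeps two empirical success rates for each item, $\hat c_k$ and $\hat\theta_k$, with
KL-UCB indexes $d_k$ and $b_k$ at level $f(n)$. Both rates start at $1/2$, with their counters
at $1$. Time is divided into windows of four rounds. At the start of a window, LDR takes the
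$L$ items $a_1,\dots,a_L$ with the largest $\hat c_k$. It forms the leader $u$ by letting $u_l$ be
the unused item of topic $h(a_l)$ with the largest $\hat\theta_k$. The first round of the window
displays $u$, and the fourth displays a random shuffle of $u$. The other two are used for
exploration.

\medskip\noindent
{\bf Type-1 Exploration.} An item $k\notin u$ is a candidate if $h(k)\ne h(u_L)$ and
$d_k>\hat c_{u_L}$. The third round displays $(u_1,\dots,u_{L-1},k)$ for a random candidate
$k$, or $u$ if there is none.

\medskip\noindent
{\bf Type-2 Exploration.} An item $k\notin u$ is a candidate if $b_k>\hat\theta_j$ for some
$j\in u$ of the same topic. The second round displays $(k,u_1,\dots,u_{L-1})$ for a random
candidate $k$. If there is none, it proceeds like the third round.

\medskip
The rate $\hat\theta_k$ is updated whenever $k$ is the first displayed item of its topic, so its
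samples have mean $p_k$. The rate $\hat c_k$ is updated only when $k$ appears in the unshuffled
leader or in a Type-1 exploration.

We make two changes. First, $\hat c_k$ mixes samples whose means depend on the items above
$k$, so we keep a separate estimate for each set of same-topic predecessors. Second, the
estimate of $a_l$ decides the topic of slot $l$ although $a_l$ need not be displayed there, so
we add a round that displays it there. This round costs nothing once
$a_1,\dots,a_L$ all belong to an optimal leader.

\subsection{Detailed Implementation}

A \emph{pair} $(k|A)$ consists of an item $k$ and a set $A$ of other items of its topic. For a
general set $A\not\ni k$, we write $(k|A)$ for the pair obtained by deleting from $A$ the items
of other topics. The pair is \emph{sampled} in a round if $k$ is displayed and the items of its
topic above it are exactly those in $A$. The sample is $1$ if $k$ is clicked and $0$ otherwise.
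Given the past and the displayed list, it is Bernoulli with mean $\nu(k|A)$.

At the start of a window, in round $n$, let $t(k|A)$ be the number of samples of the pair and
$\hat c(k|A)$ their average, with $\hat c=0$ if $t=0$. Only sampled pairs need to be stored. Set
\[
d(k|A)=\sup\{x\in[0,1]: t(k|A)\,I(\hat c(k|A),x)\le f(n)\},\qquad
\hat\theta_k=\hat c(k|\emptyset),\qquad b_k=d(k|\emptyset),
\]
so that $d=1$ if $t=0$. These values are used throughout the window.

\begin{algorithm}[ht]
\caption{LDR$^+$, in the window that starts in round $n\in\{0,5,10,\dots\}$}\label{algo}
\begin{algorithmic}
\STATE \textbf{1. Leader} (ties are broken arbitrarily)
\FOR{$l=1$ \TO $L$}
\STATE $a_l=\argmax\{\hat c(k|u_{<l}) : k\notin u_{<l}\}$
\STATE $u_l=\argmax\{\hat\theta_k : k\notin u_{<l},\ h(k)=h(a_l)\}$
\ENDFOR
\STATE \textbf{2. Candidates}
\STATE $\mathcal C_1=\{k\notin u: h(k)\ne h(u_L),\ d(k|u_{<L})>\gamma\}$, where
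$\gamma=\min_l\hat c(a_l|u_{<l})$
\STATE $\mathcal C_2=\{k\notin u: b_k>\hat\theta_j\text{ for some }j\in u\text{ with }h(j)=h(k)\}$
\STATE \textbf{3. Displays}
\STATE Round $n$: play $u$.
\STATE Round $n+1$: play $(k,u_1,\dots,u_{L-1})$ with $k$ uniform in $\mathcal C_2$. If
$\mathcal C_2=\emptyset$, act as in round $n+2$.
\STATE Round $n+2$: play $(u_1,\dots,u_{L-1},k)$ with $k$ uniform in $\mathcal C_1$. If
$\mathcal C_1=\emptyset$, play $u$.
\STATE Round $n+3$: play a uniformly random permutation of $u$.
\STATE Round $n+4$: draw $l$ uniformly from $\{1,\dots,L\}$. Play $u$ with $a_l$ and $u_l$ swapped
if $a_l\in u$, and with $u_l$ replaced by $a_l$ otherwise.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{algo} gives the pseudo-code. Since estimates now depend on the prefix, the
choices of $a_l$ and $u_l$ are interleaved, and the Type-1 threshold $\gamma$ is the smallest
estimate that won a slot.

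\subsection{Regret under \texorpdfstring{LDR$^+$}{LDR+}}

A pair is \emph{essential} if it equals $(k|v_{<l})$ for some greedy list $v$, slot $l$ and item
$k\notin v_{<l}$. All pairs $(k|\emptyset)$ are essential. Let $K$ be the number of essential
pairs. If the optimal items of each topic have distinct CTRs, the part of $v_{<l}$ in a given
topic is determined by its size, so $K\le NL$. In all cases $K\le N2^L$.

\begin{theorem}\label{th:main}
Under LDR$^+$, for all $\delta\in(0,\Delta/2)$, $T\ge5$ and $k>L$,
\begin{equation}\label{eq:count}
\EE[D_k(T)]\le\frac{f(T)}{I(\alpha_k+\delta,\beta-\delta)}
+\frac{f(T)}{I(p_k+\delta,q_k-\delta)}+\frac{10KN}{\delta^2}+3 .
\end{equation}
Moreover,
\begin{equation}\label{eq:regret}
\limsup_{T\to\infty}\frac{R(T)}{\log T}\le
\sum_{k>L}\left(\frac{\beta-\alpha_k}{I(\alpha_k,\beta)}+\frac{\beta-\alpha_k}{I(p_k,q_k)}\right).
\end{equation}
\end{theorem}

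Inequality \eqref{eq:regret} is the regret bound of \cite[Theorem~3.1]{MPIZ} in its sharpest
case, $\delta\to0$. The finite-time bound there differs in form from \eqref{eq:count}. Its first
denominator is $I(\alpha_k+\delta,\beta)$, and it is stated for $T>n_0$ with an additive constant
whose displayed bound exceeds $32N^2L\delta^{-3}$. The next corollary recovers that form. Its
conditions only keep the divergences finite and their arguments in the right order. The
proof in \cite{MPIZ} likewise takes $\delta$ below the gaps of the instance.

\begin{corollary}\label{cor:form}
Let $\beta<1$. There is a round $n_0$, depending only on the instance, such that under
LDR$^+$, for all $T>n_0$, $k>L$ and $\delta>0$ with $\alpha_k+\delta<\beta$ and
$p_k+\delta<q_k-\delta$,
\[
\EE[D_k(T)]\le\frac{f(T)}{I(\alpha_k+\delta,\beta)}+\frac{f(T)}{I(p_k+\delta,q_k-\delta)}+\delta^{-3}.
\]
\end{corollary}

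\noindent{\it Sketch of proof.} Call a window clean if no essential pair has an index more
than $\delta$ below its mean, and every essential pair with a chance of at least $1/N$ of being
sampled is estimated to within $\delta$. The expected number of other windows is
$O(KN\delta^{-2})$ (Lemma~\ref{lem:few}). In a clean window the leader is greedy
(Lemma~\ref{lem:leader}). Indeed, at the first wrong slot the chosen item is accurately
estimated. A better item is then either in the leader or a candidate for exploration, so it
too is accurately estimated and should have been chosen. In clean windows, therefore, an
item $k>L$ appears only as a candidate, and its two indexes give the two logarithmic terms.
The full proofs are in Appendices~\ref{app:main} and~\ref{app:cor}.

\section{Regret Lower Bound for the Original LDR}\label{sec:low}

We now show that some correction is unavoidable. In this section LDR is the algorithm of
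Section~\ref{sec:ldr}, and the optimal items are not labelled $1,\dots,L$. Ties in the
construction of the leader are left unspecified in \cite{MPIZ}. We break them in favor of the
smallest label. Any other fixed order reduces to this one by renaming the items, and we
treat random tie-breaking after the proof.

\begin{theorem}\label{th:low}
For every $L\ge2$ and $\eta\in(0,1)$, there is an instance with two topics, $N=2L+1$ items and
a unique optimal set on which, with probability at least $1-\eta$, the leader of LDR always
consists of the same suboptimal set of items. On this instance $R(T)$ grows linearly in $T$,
and so does $\EE[D_k(T)]$ for some suboptimal item $k$.
\end{theorem}

This contradicts both inequalities of \cite[Theorem~3.1]{MPIZ}. The gap in their proof lies
in step (ii).2 of the appendix. That step assumes that a suboptimal item $k$ leaves the leader
once $\hat c_k$ is below the estimates of the missing optimal items. But the slot of $k$ may
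have been won by another item of its topic.

\subsection{Proof of Theorem \ref{th:low}}

Fix $\varepsilon\in(0,1/32]$ with $6N\sqrt\varepsilon\le\eta$, and let
$\phi=(1-\varepsilon,\varepsilon)$. Topic 1 consists of $G=\{1,\dots,L\}$, with distinct CTRs in
$(1-\varepsilon^2,1)$, and $B=\{L+1,\dots,2L\}$, with distinct CTRs in $(0,\varepsilon)$. Topic 2
consists of the single item $x=2L+1$, with $\theta_x=1$. A list without $x$ earns at most
$1-\varepsilon$. A list with $x$ and an item of $G$ earns at least $1-\varepsilon^2$. Hence the
unique optimal set consists of $x$ and the $L-1$ items of $G$ with the largest CTRs, and
$\mu(u^\star)-\mu(G)\ge\varepsilon/2$.

Consider the $N$ sequences of samples that feed $\hat\theta_k$, for $k\in G\cup B$, and $\hat c_x$.
Each sequence is i.i.d. Call a sample \emph{atypical} if it is a $0$ for an item of $G$, or a $1$
for any other item. A sample is atypical with probability at most $2\varepsilon$. Let $E$ be the
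event that, for every sequence and every $t\ge1$, fewer than half of the first $t$ samples are
atypical. A union bound gives
\[
\PP[E^c]\le N\sum_{t\ge1}2^t(2\varepsilon)^{t/2}\le6N\sqrt\varepsilon\le\eta .
\]
On $E$ we have, at all times,
\begin{equation}\label{eq:trap}
\hat\theta_j\ge\tfrac12\ge\hat\theta_k\quad(j\in G,\ k\in B),\qquad \hat c_x\le\tfrac12 .
\end{equation}

Suppose that $E$ holds and that a window starts with $\hat c_k=1/2$ for all $k\in B$, as the first
window does. By \eqref{eq:trap}, the $L$ items of $B$ rank above $x$, so all $L$ slots go to topic 1.
Again by \eqref{eq:trap}, they are filled with $G$. The items of $B$ are then outside the leader and
share the topic of $u_L$, so they are not Type-1 candidates. They can appear only in Type-2
explorations, which do not update $\hat c$. Thus the next window also starts with $\hat c_k=1/2$
for all $k\in B$.

By induction, on $E$ the leader is always an ordering of $G$, and this set is displayed in at
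least two rounds of every window. Therefore $R(T)\ge(1-\eta)(T/2-1)\varepsilon/2$. The item of $G$
with the smallest CTR is suboptimal and is displayed in all these rounds. \qed

\medskip\noindent
{\bf Random tie-breaking.} The regret remains linear if ties are broken uniformly at random.
With probability at least some $c>0$ that depends only on $L$, all ties in the first $L$ windows
go to the smallest label, and the $j$-th shuffle starts with the $j$-th smallest label of the
leader for each $j\le L$. If $E$ also holds, every item of $G$ is sampled during these windows. So
is $x$. Indeed, if $x$ is still unsampled in round $6$, then $\hat c_{u_L}\le13/14<d_x$, because
$I(1/2,13/14)<f(6)$. From then on $\hat\theta_j>1/2$ for all $j\in G$ and $\hat c_x<1/2$, so the
induction no longer depends on ties. It suffices to take $\eta<c$.

\section{Conclusion}

The regret bounds announced for LDR fail for the published algorithm. They hold, with the
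same leading constants, once samples are separated according to the items displayed above
them and every estimate that wins a slot is given a chance to be updated. These two
properties reduce the analysis to a counting lemma and an induction. We leave open whether
the same bounds can be attained with only two estimates per item, as in the original design.

\appendix
\section{Proof of Theorem \ref{th:main}}\label{app:main}

We use two classical inequalities (see \cite[Chapter~10]{LS}). Let $\bar X_t$ be the average of $t$
i.i.d.\ Bernoulli variables of mean $\nu$. Chernoff's bound states that
$\PP[\bar X_t\le x]\le e^{-tI(x,\nu)}$ for $0\le x\le\nu$, and $\PP[\bar X_t\ge x]\le e^{-tI(x,\nu)}$
for $\nu\le x\le1$. Pinsker's inequality states that $I(x,\nu)\ge2(x-\nu)^2$.

Fix $\delta\in(0,\Delta/2)$. A pair is \emph{watched} in a window if, given the history up to the
computation of the leader, it has probability at least $1/N$ of being sampled in that window.
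The five rounds of Algorithm~\ref{algo} show, in this order, that the following pairs are watched:
\begin{equation}\label{eq:watched}
(u_l|u_{<l}),\qquad (k|\emptyset)\text{ for }k\in\mathcal C_2,\qquad
(k|u_{<L})\text{ for }k\in\mathcal C_1,\qquad (u_l|\emptyset),\qquad (a_l|u_{<l}),
\end{equation}
where $l$ is any slot. A window is \emph{clean} if, at its start,
\begin{itemize}
\item every essential pair satisfies $d\ge\nu-\delta$, and
\item every watched essential pair satisfies $|\hat c-\nu|<\delta$.
\end{itemize}

\noindent\underline{(i) Few windows are not clean.}

\begin{lemma}\label{lem:few}
The expected number of windows that are not clean is at most $2KN\delta^{-2}$.
\end{lemma}

\begin{proof}
Fix an essential pair, of mean $\nu$. Its successive samples form an i.i.d.\ Bernoulli sequence,
which we extend by independent copies if it is finite. Let $\bar X_t$ be the average of the first
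$t$ terms, with $\bar X_0=0$.

Let $Z_w$ indicate that in window $w$ the pair is watched and $|\hat c-\nu|\ge\delta$. Let $Y_w$
indicate that it is sampled in window $w$. Since $Z_w$ is determined once the leader is computed,
$\EE[Z_w]\le N\EE[Z_wY_w]$. The windows with $Y_w=1$ start with distinct values of the counter, so
\[
\sum_w\EE[Z_w]\le N\sum_{t\ge0}\PP[|\bar X_t-\nu|\ge\delta]
\le N\Big(1+\sum_{t\ge1}2e^{-2t\delta^2}\Big)\le N(1+\delta^{-2}).
\]

Next, suppose that $d<r:=\nu-\delta$ in the window that starts in round $n$. Then $n\ge5$ and
$r>0$, and for some $t\ge1$ the value $x=\bar X_t$ satisfies $x<r$ and $tI(x,r)>f(n)$. The function
$x\mapsto I(x,\nu)-I(x,r)$ is decreasing, so for such $x$,
\[
tI(x,\nu)\ge tI(x,r)+tI(r,\nu)\ge f(n)+2t\delta^2 .
\]
For each $t$, apply Chernoff's bound at the largest such $x$ in $\{0,1/t,\dots,1\}$. This gives
\[
\PP[d<r]\le\sum_{t\ge1}e^{-f(n)-2t\delta^2}\le\frac1{2\delta^2\,n\log^4n},
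\]
and the sum of these bounds over $n=5,10,\dots$ is less than $\delta^{-2}/2$.

Since $\delta<1/2$, we have $N(1+\delta^{-2})+\delta^{-2}/2\le2N\delta^{-2}$. Summing over the $K$
essential pairs proves the lemma.
\end{proof}

\noindent\underline{(ii) In a clean window the leader is optimal.}

\begin{lemma}\label{lem:leader}
In a clean window, both $a_l$ and $u_l$ are best after $u_{<l}$, for every slot $l$.
\end{lemma}

\begin{proof}
Assume the claim for all slots before $l$, and put $A=u_{<l}$. Then $(u_1,\dots,u_{l-1})$ begins a
greedy list, so every pair $(k|A)$ with $k\notin A$ is essential. Below, ``best'' means best after
$A$, that is, $\nu(\cdot|A)=g_l$.

\smallskip\noindent
{\it Fact. If $y$ is best and $i\ge l$ is the first slot from $l$ on with $h(u_i)=h(y)$, then $u_i$
is best.}

Suppose that $j=u_i$ is not best. Item $y$ was still available when $j$ was chosen, so
$\hat\theta_y\le\hat\theta_j$. The pair $(j|\emptyset)$ is watched, so by \eqref{eq:gap},
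\[
\hat\theta_y\le\hat\theta_j<p_j+\delta<p_y-\delta\le b_y .
\]
As $b_y>\hat\theta_j$, item $y$ belongs to $u$ or to $\mathcal C_2$. In both cases $(y|\emptyset)$ is
watched, which contradicts $\hat\theta_y<p_y-\delta$. This proves the Fact.

\smallskip
By the Fact with $y=a_l$ and $i=l$, it remains to show that $a_l$ is best. Suppose that it is not.
The pair $(a_l|A)$ is watched and $a_l$ maximizes $\hat c(\cdot|A)$, so every best item $y$ satisfies
\begin{equation}\label{eq:chain}
\hat c(y|A)\le\hat c(a_l|A)<g_l-\Delta+\delta<g_l-\delta\le d(y|A).
\end{equation}
Hence $(y|A)$ is not watched for any best item $y$. Take such an item and distinguish two cases.
\begin{itemize}
\item The topic of $y$ occurs in a slot from $l$ on. Let $i$ be the first such slot. Then $u_i$ is
best by the Fact, and $(u_i|A)=(u_i|u_{<i})$ is watched.
\item The topic of $y$ occurs in no such slot. Then $y\notin u$, $h(y)\ne h(u_L)$ and
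$(y|u_{<L})=(y|A)$. By \eqref{eq:chain}, $d(y|A)>\hat c(a_l|A)\ge\gamma$. Thus $y\in\mathcal C_1$, and
$(y|A)$ is watched.
\end{itemize}
Both cases give a contradiction.
\end{proof}

\noindent\underline{(iii) Explorations in clean windows.}
Fix $k>L$. By Lemma~\ref{lem:leader} and Proposition~\ref{prop:greedy}, in a clean window $u$ is a
greedy ordering of $\{1,\dots,L\}$ and contains every $a_l$. So $k$ can be displayed only as a member
of $\mathcal C_1$ or $\mathcal C_2$. By the definition of the index and the monotonicity of $I$, every
pair satisfies, in a window that starts in a round $n\le T$,
\begin{equation}\label{eq:index}
\hat c\le x<y<d\quad\Longrightarrow\quad t\,I(x,y)\le t\,I(\hat c,y)\le f(n)\le f(T).
\end{equation}

Suppose that $k\in\mathcal C_1$ in a clean window. Since $h(k)\ne h(u_L)$, the watched pair
$(k|u_{<L})$ is the fixed pair $(k|\{1,\dots,L\})$, whose mean is at most $\alpha_k$. Its estimate is
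therefore below $\alpha_k+\delta$. Its index exceeds $\gamma$, and $\gamma>\beta-\delta$ because each
$(a_l|u_{<l})$ is watched and has mean $g_l\ge\beta$. By \eqref{eq:index}, its counter at the start of
the window is at most $f(T)/I(\alpha_k+\delta,\beta-\delta)$. Each Type-1 exploration of $k$ increments
this counter, and a window contains at most two of them. Up to round $T$, clean windows thus
contain at most
\begin{equation}\label{eq:one}
f(T)/I(\alpha_k+\delta,\beta-\delta)+2
\end{equation}
Type-1 explorations of $k$.

Suppose that $k\in\mathcal C_2$ in a clean window, so that $b_k>\hat\theta_j$ for some $j\le L$ of the
same topic. Both $(k|\emptyset)$ and $(j|\emptyset)$ are watched, so $\hat\theta_k<p_k+\delta$ and
$b_k>p_j-\delta\ge q_k-\delta$. Each Type-2 exploration of $k$ increments $t(k|\emptyset)$, and a window
contains at most one. By \eqref{eq:index}, up to round $T$, clean windows contain at most
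\begin{equation}\label{eq:two}
f(T)/I(p_k+\delta,q_k-\delta)+1
\end{equation}
Type-2 explorations of $k$.

\medskip\noindent\underline{(iv) Summing up.}
By Lemma~\ref{lem:few}, the windows that are not clean contain at most $10KN\delta^{-2}$ rounds in
expectation. Adding \eqref{eq:one} and \eqref{eq:two} gives \eqref{eq:count}.

Each round of those windows contributes at most $1$ to the regret. In a clean window, an
exploration of $k$ of either type displays the set $u_{<L}\cup\{k\}$ and contributes
$\beta-\nu(k|u_{<L})\le\beta-\alpha_k$. Every other round displays the optimal set. Hence
\[
R(T)\le\frac{10KN}{\delta^2}+\sum_{k>L}(\beta-\alpha_k)
\left(\frac{f(T)}{I(\alpha_k+\delta,\beta-\delta)}+\frac{f(T)}{I(p_k+\delta,q_k-\delta)}+3\right).
\]
Dividing by $\log T$, and letting $T\to\infty$ and then $\delta\to0$, gives \eqref{eq:regret}. \qed

\section{Proof of Corollary \ref{cor:form}}\label{app:cor}

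There are finitely many items, so we may fix $k>L$. Let $F(\delta)$ and $H(\delta)$ be the
coefficients of $f(T)$ in the corollary and in \eqref{eq:count}, respectively. Put
$\varepsilon=\delta^{4/3}$. For $0<x<y\le\beta$ we have $-\partial_xI(x,y)\ge4(y-x)$ and
$\partial_yI(x,y)\le1/(1-\beta)$. Hence, for all sufficiently small $\delta$,
\[
I(\alpha_k+\varepsilon,\beta-\varepsilon)-I(\alpha_k+\delta,\beta)
\ge2(\beta-\alpha_k)(\delta-\varepsilon)-\frac{\varepsilon}{1-\beta}>0 .
\]
So there is $\delta_0\in(0,\Delta/2)$ such that, for all $\delta\le\delta_0$, we have
$H(\varepsilon)<F(\delta)$ and $10KN\varepsilon^{-2}+3\le\delta^{-3}$.

For $\delta\le\delta_0$, inequality \eqref{eq:count} with $\varepsilon$ in place of $\delta$ gives the
claim for all $T\ge5$. For $\delta>\delta_0$, we use \eqref{eq:count} with
$\varepsilon_0=\delta_0^{4/3}$. Since $F(\delta)\ge F(\delta_0)>H(\varepsilon_0)$, it suffices to choose
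$n_0\ge5$ such that $(F(\delta_0)-H(\varepsilon_0))f(n_0)\ge10KN\varepsilon_0^{-2}+3$. \qed

\begin{thebibliography}{99}

\bibitem{MPIZ} S.~Magureanu, A.~Proutiere, M.~Isaksson and B.~Zhang.
Online learning of optimally diverse rankings.
\emph{Proc.\ ACM Meas.\ Anal.\ Comput.\ Syst.} 1(2), Article 32, 2017. arXiv:2109.05899.

\bibitem{RKJ} F.~Radlinski, R.~Kleinberg and T.~Joachims.
Learning diverse rankings with multi-armed bandits. In \emph{ICML}, 2008.

\bibitem{CMPL} R.~Combes, S.~Magureanu, A.~Proutiere and C.~Laroche.
Learning to rank: regret lower bounds and efficient algorithms. In \emph{ACM SIGMETRICS}, 2015.

\bibitem{KSWA} B.~Kveton, C.~Szepesv\'ari, Z.~Wen and A.~Ashkan.
Cascading bandits: learning to rank in the cascade model. In \emph{ICML}, 2015. arXiv:1502.02763.

\bibitem{HSG} G.~Hiranandani, H.~Singh, P.~Gupta, I.~A.~Burhanuddin, Z.~Wen and B.~Kveton.
Cascading linear submodular bandits: accounting for position bias and diversity in online
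learning to rank. In \emph{UAI}, 2019.

\bibitem{LFR} C.~Li, H.~Feng and M.~de Rijke.
Cascading hybrid bandits: online learning to rank for relevance and diversity. arXiv:1912.00508.

\bibitem{CP} R.~Combes and A.~Proutiere.
Unimodal bandits: regret lower bounds and optimal algorithms. In \emph{ICML}, 2014. arXiv:1405.5096.

\bibitem{GGF} C.-S.~Gauthier, R.~Gaudel and E.~Fromont.
UniRank: unimodal bandit algorithm for online ranking. In \emph{ICML}, 2022. arXiv:2208.01515.

\bibitem{LLC} T.~Lin, J.~Li and W.~Chen.
Stochastic online greedy learning with semi-bandit feedbacks. In \emph{NIPS}, 2015.

\bibitem{GC} A.~Garivier and O.~Capp\'e.
The KL-UCB algorithm for bounded stochastic bandits and beyond. In \emph{COLT}, 2011.

\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{Fox} B.~Fox.
Discrete optimization via marginal analysis. \emph{Management Science} 13(3):210--216, 1966.

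\end{thebibliography}
\end{document}
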